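# Tower Mixing Times for Deep Beta Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling in a deep hierarchical beta process produces parameters that are too close to 0 or 1 to be stored, and this has been treated as a numerical problem. We ask what the sampler would do in exact arithmetic. We show that, on every tree and data set, its mixing time is a tower of exponentials whose height is, up to a $\log^*$ term, that of the tallest subtree in which all observations agree. For $N$ data points drawn from the nested Chinese restaurant model, the tower has height $\Theta(\log N)$, although the posterior can be sampled exactly with polynomially many operations. The lower bound holds for every sampler that makes local moves. We also find the rate of convergence on each fixed tree from each starting point. It is geometric, polynomial, or a power of an iterated logarithm, and every number of iterations occurs.

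## 1 Introduction

Hierarchical models are attractive partly because inference in them can be local. Each parameter interacts only with its parent and children, so we can resample one node at a time and let information travel through the tree. Whether this works depends on how the cost grows with depth. The question matters most for nonparametric priors, where the depth grows with the data.

Steinhardt and Ghahramani (2012) construct such a prior by running the hierarchical beta process (HBP) of Thibaux and Jordan (2007) down the paths of a nested Chinese restaurant process (nCRP). They show that the parameters along a path converge to 0 or 1. They also observe that this breaks the Gibbs update in floating point, and they censor the extreme values, giving up the guarantee of convergence to the posterior. It is natural to ask whether the uncensored sampler would work on a machine that stored real numbers exactly.

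Existing theory gives some grounds for optimism. Geometric rates are known for Gaussian hierarchies of any depth (Zanella and Roberts, 2021) and for a conjugate gamma hierarchy (Jovanovski and Madras, 2014). Mixing times remain bounded for a broad class of two-level models (Ascolani and Zanella, 2024), and the Ising model on a regular tree has polynomial relaxation time at every temperature (Berger et al., 2005). The closest work to ours is that of Papaspiliopoulos and Roberts (2008). They classify two-level linear models as uniformly, geometrically or subgeometrically ergodic, and trace the last case to random walk behavior in the tails. We know of no earlier analysis of the convergence rate of this sampler in deep HBPs.

The main contribution of this paper is to show that the mixing time is a tower of exponentials, and to determine its height on every tree (Theorem 2.1). Block updates do not help unless they span almost the whole height, and the obstruction is visible in estimates of top-level parameters (Theorem 2.2). A second contribution is the rate of convergence on a fixed tree (Theorem 2.4). In the slow cases we identify, to first order, the distribution that the sampler has reached after $t$ steps: it is the posterior conditioned on all inner logits being at most $\sqrt t$ in absolute value.

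The presence of towers in this family of models is not itself new. Alsmeyer et al. (2017) prove limit theorems with tower normalizations for the Poisson–Dirichlet coalescent, which describes how tables merge on the way up a Dirichlet hierarchy. Our results concern the dynamics of the sampler. Their proofs use three standard tools: bounded perturbation (Holley and Stroock, 1987), weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022), and the forward–backward martingale decomposition (Lyons and Zheng, 1988).

Section 2 describes the model and states the results. Section 3 proves the lower bounds, Section 4 proves the matching upper bound, and Section 5 derives the rates on a fixed tree. Three technical lemmas are proved in the appendices.

## 2 Model Description and Main Results

### 2.1 Formal Description

Let $\mathcal T$ be a finite rooted tree and $V$ its set of non-root nodes. Write $p(v)$ for the parent of $v$ and $\operatorname{Subtree}(v)$ for the subtree rooted at $v$. A node of $V$ is **inner** if it is not a leaf. Features of an HBP are independent given the tree, so we consider a single feature. Fix $c>0$, set $\theta_{\mathrm{Root}}=1/2$, and let
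$$\theta_v\mid\theta_{p(v)}\sim\operatorname{Beta}\big(c\theta_{p(v)},\,c(1-\theta_{p(v)})\big).\tag{1}$$
Each $v\in V$ carries some $\operatorname{Bernoulli}(\theta_v)$ observations, of which $a_v$ are ones and $b_v$ are zeros. Every leaf carries at least one observation. Let $N$ be the number of observations, let $n=|V|+N$, and let $\pi$ be the posterior on $(0,1)^V$.

The **Gibbs sampler** $P$ picks $v\in V$ uniformly and redraws $\theta_v$ from its exact conditional distribution. Its **mixing time** $\tau$ is the least $t$ such that $\|\mu P^t-\pi\|\le1/4$ for every probability measure $\mu\le2\pi$, where $\|\cdot\|$ is total variation distance. These starting distributions are favorable to the sampler.

The posterior itself is easy to sample. Let $K$ be the expectation operator of (1), and let $L_v(\theta)$ be the likelihood of the data in $\operatorname{Subtree}(v)$ given $\theta_v=\theta$. With rising factorials,
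$$L_v(\theta)=\theta^{a_v}(1-\theta)^{b_v}\prod_{w:\,p(w)=v}KL_w(\theta),\qquad K[\theta^i(1-\theta)^l]=\frac{(c\theta)_i\,(c-c\theta)_l}{(c)_{i+l}}.\tag{2}$$
Thus $L_v$ is a nonnegative combination of the monomials $\theta^i(1-\theta)^l$ with $1\le i+l\le N$. Under $\pi$ the parameters are Markov down the tree, with transition (1) reweighted by $L_v$, and this transition is a finite mixture of beta distributions. One upward pass and one downward pass therefore give an exact sample, using $\operatorname{poly}(n)$ real operations and $|V|$ draws from beta mixtures. This is the table-count representation of Teh et al. (2006) in polynomial form.

Until Section 5, $C$ denotes a constant that depends only on $c$ and may change from line to line.

### 2.2 Mixing Times

Call $v\in V$ **pure** if all observations in $\operatorname{Subtree}(v)$ are equal. The **pure height** $h$ is the largest number of nodes on a downward path that starts at a pure node, with $h=0$ if there is none. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=e^{\operatorname{tow}(i)}$, with $\operatorname{tow}(i)=0$ for $i<0$. Let $\log^*x=\min\{i\ge0:\operatorname{tow}(i)\ge x\}$.

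**Theorem 2.1.** *For every tree and data set, $\;|\log^*\tau-h|\le\log^*n+C$.*

The lower bound applies to many other samplers. Let $v_1,\dots,v_d$ be a downward path with $v_1$ pure, and let $1\le j\le d$. Call a process $\Theta(0),\Theta(1),\dots$ **$j$-local** if each $\Theta(t)$ has law $\pi$ and every step leaves at least one of $\theta_{v_j},\dots,\theta_{v_d}$ unchanged. Started from $\pi$, any Gibbs or Metropolis scheme that changes at most $k<d$ levels per step is $(d-k)$-local.

**Theorem 2.2.** *Every $j$-local process has the following properties.*

*(a) There is an event $A$ with $\pi(A)=1/2$ such that the process enters or leaves $A$ by time $t$ with probability at most $C(t+1)\log n/\operatorname{tow}(j-C)$.*

*(b) Suppose that $v_1$ is a child of the root. There are $\delta>0$ and $C'$, depending only on $c$ and $N$, such that*
$$\operatorname{Var}\Big(\frac1t\sum_{i=1}^t\Theta_{v_1}(i)\Big)\ge\delta\qquad\text{for all }1\le t\le\operatorname{tow}(j-C').$$

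In part (b) the sampler needs no burn-in and estimates a bounded, top-level parameter. Its error still remains of constant size for a tower of steps.

Tall pure subtrees are typical in the model of Steinhardt and Ghahramani (2012). Draw $N$ data points from their infinitely deep HBP on an $\operatorname{nCRP}(\gamma)$ tree. Keep the nodes whose subtrees contain at least two data points, and attach each datum to the last such node on its path. By their Lemma 4.1, this gives an instance of our model. Let $H_N$ be the depth of the resulting tree.

**Corollary 2.3.** *With probability tending to one, the Gibbs sampler on this tree satisfies $\log^*\tau=H_N+O(\log^*N)=\Theta(\log N)$.*

### 2.3 Convergence on a Fixed Tree

For $y\in\{0,1\}$, let $\alpha_y(v)$ be the number of observations equal to $y$ at $v$, plus the number of children of $v$ whose subtrees contain such an observation. Put
$$\kappa_y(v)=\alpha_y(v)+\tfrac c2\,\mathbf 1\{p(v)=\mathrm{Root}\}.$$
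For each inner $v$ and each $y$, walk up from $v$ to the first node $u$ with $\kappa_y(u)>0$, allowing $u=v$. Let $J$ be the length of the longest such walk, with $J=0$ if there are no inner nodes. Let $\kappa$ be the least value of $\kappa_y(u)$ among the walks of that length. When $h\ge1$, $J$ is either $h-1$ or $h-2$.

Write $s_v=\log\frac{\theta_v}{1-\theta_v}$, and define
$$M=\max_{v\text{ inner}}|s_v|,\qquad\Phi(r)=\pi(M>r).$$
Let $\log_i$ denote the $i$-fold iterated logarithm, with $\log_0r=r$.

**Theorem 2.4.** *Fix the tree, the data and any starting point $\theta\in(0,1)^V$. Let $\Delta(t)=\|P^t(\theta,\cdot)-\pi\|$.*

*(a) If $J=0$, then $\Delta(t)$ decays geometrically.*

*(b) If $J=1$, then $\Delta(t)=t^{-\kappa/2+o(1)}$.*

*(c) If $J\ge2$, then $\Delta(t)\sim\Phi(\sqrt t)=(\log_{J-1}t)^{-\kappa+o(1)}$. Moreover,*
$$\big\|P^t(\theta,\cdot)-\pi(\,\cdot\mid M\le\sqrt t\,)\big\|=o\big(\Phi(\sqrt t)\big).\tag{3}$$

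**Example 1:** Let $V$ be a path $v_1,\dots,v_d$, with $d\ge2$ and a single zero observed at $v_d$. Then $J=d-2$, and $\theta_{v_1}\sim\operatorname{Beta}(c/2,c/2+1)$ under $\pi$. For $d\ge4$, Theorem 2.4 and Lemma 5.1 below give
$$\Delta(t)\sim\frac{\Gamma(c+1)}{\Gamma(c/2+1)}\,\big(c\log_{d-3}\sqrt t\,\big)^{-c/2}.$$
For $c=2$ the rates are as follows.

| depth $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\Delta(t)$ | geometric | $t^{-1/2+o(1)}$ | $\sim 2/\log t$ | $\sim 1/\log\log t$ | $\sim 1/\log\log\log t$ |

**Example 2:** On the same path with $d\ge4$, the top-level mean converges just as slowly. Reweighting $\pi$ by $\theta_{v_1}$ amounts to observing a one at $v_1$. This raises $\kappa$ by one and leaves $J$ unchanged, so $\mathbb E_\pi[\theta_{v_1};M>r]=o(\Phi(r))$. By (3), the mean of $\theta_{v_1}$ after $t$ steps is
$$\mathbb E_\pi[\theta_{v_1}]\,\big(1+(1+o(1))\Phi(\sqrt t)\big).$$
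For $c=2$ and $d=5$, this equals $\frac13+\frac{1+o(1)}{3\log\log t}$. The bias is toward $1/2$, which is also the direction that Steinhardt and Ghahramani report for rounding error.

## 3 Bottlenecks in Deep Hierarchies

We will find an event that can be read, with tiny error, from any one of several deep levels. A local move cannot change such an event, because one of those levels stays fixed.

By symmetry, assume that all observations in $\operatorname{Subtree}(v_1)$ are zeros. Put $v_0=p(v_1)$, $x_i=-\log\theta_{v_i}$ and $\rho=1+\log(c+N)$. To prove Theorem 2.2 we need two lemmas about the sequence $x_i$ under $\pi$.

**Lemma 3.1.** *We can write*
$$x_i=E_i\,e^{x_{i-1}}/c+R_i,$$
*where $E_i$ is standard exponential and independent of $(x_0,\dots,x_{i-1},R_i)$, and where $R_i\ge0$ and $\mathbb E[R_i\mid x_0,\dots,x_{i-1}]\le\rho$.*

*Proof.* By (2), $L_{v_i}$ is a nonnegative combination of $(1-\theta)^l$ with $1\le l\le N$. Given the past, $\theta_{v_i}$ is therefore a mixture of $\operatorname{Beta}(a,b)$ variables with $a=c\theta_{v_{i-1}}$ and $b=c-a+l>1$. Such a variable is a product of independent $\operatorname{Beta}(a,1)$ and $\operatorname{Beta}(a+1,b-1)$ variables. Minus the logarithm of the first is $E_i/a$, whatever the value of $l$. Minus the logarithm of the second has mean $\psi(c+l)-\psi(a+1)\le\rho$, where $\psi$ is the digamma function. □

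Let $G(z)=e^z/c$. Choose $z_*\ge16/c$ so that every $z\ge z_*$ satisfies $G(z)\ge2z$ and $G^m(z)\ge\operatorname{tow}(m)$ for all $m\geq 0$. This is possible because $G(2x)\ge2e^x$ for large $x$.

**Lemma 3.2.** *Let $z\ge z_*$ and $i\ge1$, and let $m$ range over $0,\dots,d-i$.*

*(i) Given $x_0,\dots,x_i$ with $x_i\ge2z$, the probability that $x_{i+m}\ge2G^m(z)$ for all $m$ is at least $1-2/(cz)$.*

*(ii) With probability at least $1-C\rho/z$, the events $\{x_{i+m}>G^m(z)\}$ either all occur or all fail.*

*Proof.* If $x_i\ge2z$, then $x_{i+1}\ge cE_{i+1}G(z)^2$. This is at least $2G(z)$ except with probability at most $2/(cG(z))$. Summing over levels, with $G^m(z)\ge2^mz$, proves (i).

For (ii), the same geometric sum reduces the claim to comparing $\{x_i>z\}$ with
$$\{x_{i+1}>G(z)\}=\{E_{i+1}e^{x_i}+cR_{i+1}>e^z\}.$$
If exactly one of these events occurs, then either $cR_{i+1}>e^z/2$ or $|x_i-z|\le\xi$, where $\xi=|\log E_{i+1}|+\log2$. By Markov's inequality, each of the events $cR_{i+1}>e^z/2$, $R_i>z/4$ and $\xi>z/2$ has probability at most $C\rho/z$.

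Given $x_{i-1}$ and $R_i\le z/4$, the density of $x_i$ on $[z/2,\infty)$ is at most $\sup_{a>0}ae^{-az/4}\le2/z$. Since $\xi$ is a fresh independent variable, the remaining case has probability at most $4\mathbb E[\xi]/z$. □

*Proof of Theorem 2.2.* For $z\ge z_*$, let $A=\{x_j>z\}$. Call a state good if the events in Lemma 3.2(ii), with $i=j$, all agree. Two good states that share one of the coordinates $\theta_{v_j},\dots,\theta_{v_d}$ lie on the same side of $A$. Each $\Theta(i)$ has law $\pi$, so
$$\mathbb P[\text{the process enters or leaves }A\text{ by time }t]\le C(t+1)\rho/z.\tag{4}$$

(a) Since $x_i\ge E_i/c$, each level has conditional probability at least $e^{-2cz_*}$ of reaching $2z_*$. Choose $C_0$ so that one of the first $C_0$ levels does so with probability at least $7/8$. We may assume that $j\ge C_0$. By Lemma 3.2(i), $x_j\ge G^{j-C_0}(z_*)$ with probability at least $3/4$. Now apply (4) with $z$ equal to the median of $x_j$.

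(b) Here constants may depend on $c$ and $N$, and we may assume that $j\ge3$. Let $\bar\theta=\mathbb E_\pi[\theta_{v_1}]$, which is at least $c/(2c+2N)$. For a large $z_1$, put $z_i=G^{i-1}(z_1)$ and $A_i=\{x_i>z_i\}$. Since $x_1\ge2E_1/c$, Lemma 3.2(i) gives $\pi(A_j)\ge\frac78e^{-cz_1}$. On the other hand,
$$\pi(A_j,\ \theta_{v_1}>\bar\theta/2)\le\pi(\theta_{v_1}>\bar\theta/2,\ x_2>z_2/2)+\pi(x_2\le z_2/2,\ x_3>z_3)+\pi(A_3\triangle A_j).$$
The first term is $O(e^{-c\bar\theta z_2/4})$, by the beta mixture in Lemma 3.1. The second is at most $(G(z_2/2)+\rho)/G(z_2)$, by Markov's inequality. The third is $O(1/z_3)$, by Lemma 3.2(ii). All three are exponentially small in $z_2$, and so are $o(e^{-cz_1})$. We can therefore fix $z_1$ and $\beta>0$, depending only on $c$ and $N$, with
$$\mathbb E_\pi[(\bar\theta-\theta_{v_1})\mathbf 1_{A_j}]\ge2\beta.$$

Since $z_j\ge\operatorname{tow}(j-1)$, we can choose $C'$ so that the bound (4) for $A_j$ is at most $\beta$ whenever $1\le t\le\operatorname{tow}(j-C')$. Then $\mathbb E[(\bar\theta-\Theta_{v_1}(i))\mathbf 1_{A_j}(\Theta(0))]\ge\beta$ for all $i\le t$. Averaging over $i$ and applying Cauchy–Schwarz gives the claim with $\delta=\beta^2$. □

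Part (a) also holds for a hierarchical Dirichlet model on a finite alphabet, as soon as one letter is absent from $\operatorname{Subtree}(v_1)$. The probability of that letter has posterior transitions of the form used in Lemma 3.1, and the proof uses nothing else.

## 4 A Matching Upper Bound

We now show that large logits are the only obstruction to mixing. Let $\operatorname{Var}_v$ denote variance conditional on all coordinates except $v$, and let
$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=|V|^{-1}\sum_v\mathbb E_\pi\operatorname{Var}_vf.$$

**Proposition 4.1.** *Choose $r_v\ge1$ for each inner $v$, and let $A=\{|s_v|\le r_v\text{ for all inner }v\}$. For every bounded $f$,*
$$\inf_{m\in\mathbb R}\int_A(f-m)^2\,d\pi\le\Lambda\,\mathcal E(f),\qquad\Lambda=e^{Cn^2}\max\prod r_v^2,\tag{5}$$
*where the maximum is over root-to-leaf paths and the product is over their inner nodes.*

Write $\theta(s)=1/(1+e^{-s})$, and write $u^\pm$ for the positive and negative parts of $u$. If a parent has logit $s$ and $\theta=\theta(s)$, then the prior density of its child's logit is
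$$k(s,u)=\frac{e^{c\theta u}(1+e^u)^{-c}}{B(c\theta,c-c\theta)}.$$
The reciprocal of the beta function here is within constant factors of $\theta(1-\theta)$. Hence
$$C^{-1}q\le k\le Cq,\qquad\text{where }q(s,u)=c\theta(1-\theta)\,e^{-c\theta u^--c(1-\theta)u^+}.\tag{6}$$
Each $q(s,\cdot)$ is a probability density. Put $QU(s)=\int q(s,u)U(u)\,du$.

Call a function $U\geq 0$ **$D$-unimodal** if $U(s)\le DU(\lambda s)$ for all $s\in\mathbb R$ and $\lambda\in[0,1]$. The **overlap** of two probability measures is the total mass of their minimum. To prove Proposition 4.1 we first show that unimodality passes up the tree and forces overlap.

**Lemma 4.2.** *Let $U:\mathbb R\to[0,1]$ be $D$-unimodal and positive near $0$. Then $QU$ is $2D$-unimodal. If $|s-s'|\le2$, the probability densities proportional to $q(s,\cdot)U$ and $q(s',\cdot)U$ have overlap at least $e^{-4}/D$.*

*Proof.* By symmetry it suffices to prove the first claim for $\theta\le1/2$. We have
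$$QU(s)=(1-\theta)\int_0^\infty e^{-y}\,U\Big(\frac{-y}{c\theta}\Big)dy+c\theta(1-\theta)\int_0^\infty e^{-c(1-\theta)u}U(u)\,du.$$
When $\theta$ is increased within $(0,1/2]$, the first term falls by a factor of at most $2D$ and the second term increases.

For the second claim, assume that $QU(s)\ge QU(s')$. The logarithms of $\theta$, $1-\theta$ and $\theta(1-\theta)$ are 1-Lipschitz in $s$. Both $q(s,u)$ and $q(s',u)$ are therefore at least $e^{-2}q(s,e^2u)$, and the overlap is at least
$$\frac{e^{-2}}{QU(s)}\int q(s,e^2u)U(u)\,du=\frac{e^{-4}}{QU(s)}\int q(s,u)U(e^{-2}u)\,du\ge\frac{e^{-4}}D.\qquad\square$$

*Proof of Proposition 4.1.* Set $r_v=\infty$ for leaves, and let $\varphi_v(s)=e^{-a_vs^--b_vs^+}\mathbf 1\{|s|\le r_v\}$. Let $\nu$ have density proportional to $\prod_vq(s_{p(v)},s_v)\varphi_v(s_v)$. By (6), the densities of $\nu$ and $\pi(\cdot\mid A)$ agree within a factor $e^{Cn}$.

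Both $\operatorname{Var}f$ and $\mathbb E\operatorname{Var}_vf$ are infima of $\mathbb E(f-g)^2$, over constant $g$ and over $g$ not depending on $s_v$ respectively. They therefore change by at most $e^{Cn}$ between the two measures. Restricting an integral to $A$ only decreases it, so it suffices to prove
$$\operatorname{Var}_\nu f\le\Lambda\sum_v\mathbb E_\nu\operatorname{Var}_vf.\tag{7}$$

Define $U_v=\varphi_v\prod_{p(w)=v}QU_w$. By Lemma 4.2 and induction, $U_v$ is $2^{|\operatorname{Subtree}(v)|-1}$-unimodal. Given $s_{p(v)}=\sigma$, the density of $s_v$ under $\nu$ is proportional to $q(\sigma,\cdot)U_v$, and so is $2^n$-unimodal.

Let $\Lambda_v\ge1$ be the best constant in (7) for the law of $\operatorname{Subtree}(v)$ given $s_{p(v)}=\sigma$, uniformly in $\sigma$. For a leaf, $\Lambda_v=1$. We claim that for inner $v$,
$$\Lambda_v\le e^{Cn}r_v^2\max_{p(w)=v}\Lambda_w.\tag{8}$$
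Inequality (7) for a product measure holds with the largest constant of its factors. So (8) implies the proposition.

To prove (8), let $y$ denote the coordinates strictly below $v$, and let $\mu_s$ be their law given $s_v=s$. Put
$$F(s)=\mathbb E[f\mid s_v=s],\qquad H(y)=\mathbb E[f\mid y],\qquad\epsilon(s)=\|F(s)-H\|_{L^2(\mu_s)}.$$
Since $\mu_s$ is a product over the children of $v$,
$$\mathbb E(f-F)^2\le\max_{p(w)=v}\Lambda_w\sum_{u\ne v}\mathbb E\operatorname{Var}_uf,\qquad\mathbb E\,\epsilon(s_v)^2\le2\mathbb E(f-F)^2+2\mathbb E\operatorname{Var}_vf.\tag{9}$$

The overlap of two product measures is at least the product of the overlaps. By Lemma 4.2, $\mu_s$ and $\mu_{s'}$ thus have overlap at least $e^{-6n}$ when $|s-s'|\le2$. The triangle inequality in $L^2(\mu_s\wedge\mu_{s'})$ then gives
$$|F(s)-F(s')|\le e^{3n}\big(\epsilon(s)+\epsilon(s')\big).\tag{10}$$

Let $S$ and $S'$ be independent copies of $s_v$. Join $S$ to $(-1,1)$ through the points $S_i=S-i\operatorname{sgn}S$ for $0\le i\le|S|$, and do the same for $S'$. The two endpoints are within distance 2 of each other. Unimodality gives
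$$\mathbb E[\epsilon(S_i)^2;\ i\le|S|]\le2^n\,\mathbb E\,\epsilon(S)^2.\tag{11}$$
Summing (10) along the resulting path and using Minkowski's inequality, we get
$$\|F(S)-F(S')\|_2\le4e^{3n}2^{n/2}(r_v+1)\,\|\epsilon(S)\|_2.$$
Finally, $\operatorname{Var}f=\mathbb E(f-F)^2+\frac12\|F(S)-F(S')\|_2^2$. Together with (9), this proves (8). □

The next lemma is the usual consequence of a weak Poincaré inequality.

**Lemma 4.3.** *If the inequality in (5) holds for a set $A$ and some $\Lambda\ge1$, and $\mu\le W\pi$, then*
$$\|\mu P^t-\pi\|\le W\big(e^{-\lfloor t/2\rfloor/\Lambda}+\pi(A^c)\big).$$

*Proof.* For $0\le f\le1$, we have $\operatorname{Var}f\le\Lambda\mathcal E(f)+\pi(A^c)$. The operator $P$ is an average of orthogonal projections, so $\operatorname{Var}f-\operatorname{Var}Pf\ge\mathcal E(f)$. Iterating gives $\operatorname{Var}P^tf\le e^{-t/\Lambda}+\pi(A^c)$. Now apply Cauchy–Schwarz to
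$$\mu P^t(B)-\pi(B)=\operatorname{Cov}_\pi\Big(P^{\lfloor t/2\rfloor}\frac{d\mu}{d\pi},\ P^{\lceil t/2\rceil}\mathbf 1_B\Big).\qquad\square$$

*Proof of Theorem 2.1.* For the lower bound we may assume that $h\ge2$. Apply Theorem 2.2(a) with $d=h$ and $j=h-1$, and start the sampler from $\pi(\cdot\mid A)\le2\pi$. By time $\tau$ it must have left $A$ with probability at least $1/4$. Hence $\operatorname{tow}(h-C)\le C(\tau+1)\log n$, which gives $h\le\log^*\tau+\log^*n+C$.

For the upper bound, note that the marginal likelihood is at least $e^{-Cn}$, as we see by restricting all logits to $[-1,1]$. Put $y_0=e^{C_1n}$ for a large constant $C_1$, and $y_{i+1}=1+e^{y_i^2}$. Let $i(v)\le h$ count the non-root nodes on the path to $v$, including $v$, whose subtrees contain no ones. Call $v$ bad if $\theta_v<1/y_{i(v)}$. The root is not bad.

If $i(v)=0$, then $L_v(\theta)\le\theta$, because (1) is a martingale. So $v$ is bad with posterior probability at most $e^{Cn}/y_0$. If $i(v)=i+1$, then by (6) the prior probability that $v$ is bad while its parent is not is at most $Ce^{-cy_i^2/y_i}\le Ce^{-cy_0}$. The posterior probability is at most $e^{Cn}$ times this.

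For large $C_1$, the posterior probability that any node is bad is thus at most $1/32$. The same holds with zeros and ones exchanged. Taking $r_v=y_h$ in Proposition 4.1 therefore gives $\pi(A^c)\le1/16$, and Lemma 4.3 gives $\tau\le e^{Cn^2}y_h^{2n}$. Since $3y_{i+1}^2\le e^{3y_i^2}$, it follows that $\log^*\tau\le h+\log^*n+C$. □

*Proof of Corollary 2.3.* Two given data points share a node at depth $d$ with probability $(1+\gamma)^{-d}$, so $H_N=O(\log N)$ with high probability. Proposition 3.1 of Steinhardt and Ghahramani (2012) says that a given datum first becomes alone in its subtree at depth $\Theta(\log N)$ with high probability. Thus $H_N=\Theta(\log N)$ and $n=O(N\log N)$. Since $h\le H_N$, it remains to bound $h$ from below.

Condition on the tree, choose a deepest path, and let $v$ be its node at depth $2\log^*N$. The prior on the path to $v$ is the equal mixture of the two posteriors given a single observation at $v$, so Section 3 applies to each half of the mixture. For any fixed $z\ge z_*$, one of the first $\log^*N$ levels has $x_i\ge2z$ with probability $1-o(1)$. By Lemma 3.2(i), $\min(\theta_v,1-\theta_v)\le e^{-N}$ with probability at least $1-2/(cz)-o(1)$.

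Given $\theta_v$, each datum below $v$ is $\operatorname{Bernoulli}(\theta_v)$. Since $z$ was arbitrary, a union bound shows that $v$ is pure with high probability. Then $h\ge H_N-2\log^*N$, and Theorem 2.1 finishes the proof. □

## 5 Rates of Convergence

In this section and the appendices, constants may depend on the tree, the data and the starting point. A quantity is **negligible** if it is $O(t^{-a})$ for every $a$. We need three lemmas, proved in Appendices A, B and C. They describe the tails of $\pi$, reduce a point start to a start with bounded density, and limit how far the sampler can travel.

**Lemma 5.1.** *The function $F_v(\varepsilon)=\pi(\theta_v<\varepsilon)$ is regularly varying at $0$ with index $\kappa_1(v)$. If $\kappa_1(v)=0$ and the nearest ancestor $u$ with $\kappa_1(u)>0$ is $j$ levels above $v$, then*
$$\pi(s_v<-r)\sim\Gamma(1+\kappa_1(u))\,F_u\Big(\frac1{c\log_{j-1}r}\Big).$$
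*The symmetric statements hold at $1$, with $\kappa_0$ in place of $\kappa_1$.*

**Lemma 5.2.** *For each starting point $\theta$ there is a constant $W$ such that, for every $t$, $P^t(\theta,\cdot)$ is within $|V|e^{-t/|V|}$ in total variation of a probability measure $\mu\le W\pi$.*

**Lemma 5.3.** *The probability $P^t(\theta,\{M>\sqrt t\,(\log t)^4\})$ is negligible.*

*Proof of Theorem 2.4.* (a) Repeat the proof of Proposition 4.1 with every $r_v=\infty$. Now $U_v$ is within constant factors of $L_v$, and hence of $e^{-\alpha_1(v)s^--\alpha_0(v)s^+}$ (see Appendix A). At a child of the root we need only $\sigma=0$, and $q(0,s)\propto e^{-c|s|/2}$.

Since $J=0$, the bound (11) therefore holds at every inner node with $2^n$ replaced by $Ce^{-\eta i}$, where $\eta=\min(1,c/2)$. A convergent series replaces the factor $r_v+1$, and (5) holds on the whole space with a finite $\Lambda$. Apply Lemma 5.2 to the first half of the run and Lemma 4.3 to the second.

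Now suppose that $J\ge1$. The function $\Phi$ lies between the maximum and the sum of the tails of the inner logits. Lemma 5.1 therefore gives
$$\Phi(r)=(\log_{J-1}r)^{-\kappa+o(1)}.\tag{12}$$

Put $r=\sqrt t\,(\log t)^{-2n-\kappa-2}$ and $R=\sqrt t\,(\log t)^4$. Define $A$ by taking $r_v=r$ if all children of $v$ are leaves, and $r_v=(\log r)^2$ for the other inner nodes. A path contains at most one node of the first kind, so Proposition 4.1 gives
$$\Lambda\le Ct(\log t)^{-2\kappa-4}.$$

For large $t$ we have $A\subset\{M\le r\}$. On $\{M\le r\}\setminus A$, some node with $|s_v|>(\log r)^2$ has a child with $|s_w|\le r$. Since $q(s,u)\le ce^{-|s|}$, this has negligible probability under the prior, and hence under $\pi$. Thus $\pi(A^c)$ and $\Phi(r)$ differ negligibly.

Apply Lemma 5.2 at time $t_0=\lceil(\log t)^2\rceil$. Up to a negligible error, we may replace $P^t(\theta,\cdot)$ by $\mu P^{t-t_0}$ with $\mu\le W\pi$.

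(b) Lemmas 5.3 and 4.3 give $\Phi(R)\le\Delta(t)\le W\Phi(r)$, up to negligible terms. Now use (12).

(c) By Lemma 5.1, each tail with $j\ge2$ takes asymptotically equal values at $r$ and $R$, and all other tails are polynomially small. Writing $\phi=\Phi(\sqrt t)$, we get $\Phi(r)-\Phi(R)=o(\phi)$.

Let $g$ be the density of $\mu P^{t-t_0}$ with respect to $\pi$. Since $g\le W$, Lemma 5.3 gives
$$\int_{A^c}g\,d\pi\le W\pi(A^c\cap\{M\le R\})+o(\phi)=o(\phi).$$
The spectrum of $P$ lies in $[0,1]$, so $\mathcal E(g)\le W\sup_{0\le\lambda\le1}\lambda^{2(t-t_0)}(1-\lambda)\le C/t$. Let $m$ be the mean of $g$ under $\pi(\cdot\mid A)$. Then (5) and (12) give
$$\int_A|g-m|\,d\pi\le\sqrt{C\Lambda/t}\le C(\log t)^{-\kappa-2}=o(\phi).$$

The last two displays show that $\mu P^{t-t_0}$ is within $o(\phi)$ of $\pi(\cdot\mid A)$. That measure is within $o(\phi)$ of $\pi(\cdot\mid M\le\sqrt t)$, which proves (3). The distance from $\pi(\cdot\mid M\le\sqrt t)$ to $\pi$ is exactly $\phi$, so $\Delta(t)\sim\phi$. □

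## 6 Conclusion

We have shown that exact arithmetic does not rescue Gibbs sampling in a deep hierarchical beta process. Each further level of agreeing data adds an exponential to the mixing time and a logarithm to the rate of convergence. The martingale convergence that makes the infinitely deep model well defined also makes such levels typical. The difficulty lies in updating the parameters locally, since the same posterior can be sampled directly from (2).

Our results hold the tree and $c$ fixed, and we have not optimized the dependence of the constants on $c$. They do not cover the censored sampler, or moves that remove and reinsert data, which can replace a whole branch at once. The mixing time of a sampler that includes such moves remains open.

## A Tails of the Posterior

We use Karamata's theorem in the following form (Feller, 1971, Section XIII.5). If a distribution function $F$ on $(0,1)$ is regularly varying at $0$ with index $a\ge0$, then
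$$\int e^{-\lambda\theta}\,dF(\theta)\sim\Gamma(1+a)F(1/\lambda)\qquad\text{as }\lambda\to\infty.$$

*Proof of Lemma 5.1.* By (2), $KL_w(0)=1$ if $\operatorname{Subtree}(w)$ contains no ones, and otherwise $KL_w$ has a simple zero at $0$. Hence $L_v(x)\sim\ell x^\alpha$ as $x\to0$, where $\alpha=\alpha_1(v)$ and $\ell>0$. If $\alpha=0$, then $\ell=1$.

We use induction on depth. A child of the root has posterior density proportional to $L_v(x)(x(1-x))^{c/2-1}$, which gives the first claim for such nodes. For a deeper node, put
$$I(\theta)=\int_0^1L_v(x)\,x^{c\theta-1}(1-x)^{c(1-\theta)-1}dx,\qquad\omega(\theta)=\frac{\ell}{(\alpha+c\theta)I(\theta)}.$$
Then, uniformly in $\theta$,
$$\pi(\theta_v<\varepsilon\mid\theta_{p(v)}=\theta)=(1+O(\varepsilon))\,\omega(\theta)\,\varepsilon^{\alpha+c\theta}.$$
The function $\omega$ has a finite positive limit $\omega(0)$, which equals $1$ if $\alpha=0$. It is bounded, because $I$ is bounded below.

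By the inductive hypothesis and Karamata's theorem, $\mathbb E_\pi[e^{-\lambda\theta_{p(v)}}]$ decays at most polynomially in $\lambda$. Values of $\theta_{p(v)}$ bounded away from $0$ contribute only an exponentially small amount. We may thus replace $\omega$ by $\omega(0)$, obtaining
$$F_v(\varepsilon)\sim\omega(0)\,\Gamma\big(1+\kappa_1(p(v))\big)\,\varepsilon^\alpha\,F_{p(v)}\Big(\frac1{c\log(1/\varepsilon)}\Big).$$
The last factor is slowly varying in $\varepsilon$, which completes the induction. For the second claim, note that $\pi(s_v<-r)\sim F_v(e^{-r})$, and apply this relation $j$ times with $\alpha=0$. □

## B Starting from a Point

Let $m_v$ be the number of children of $v$, and let $\Sigma$ be the sum of their logits. By the formula for $k$, the conditional density of $s_v$ is an exponential family with natural parameters $(\theta_{p(v)},\Sigma)$ and sufficient statistics $(cs,c\theta(s))$. Up to normalization and a factor bounded above and below, it is
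$$\exp\big(-\beta_-s^--\beta_+s^++c\theta(s)\Sigma\big),\tag{13}$$
where $\beta_-=c\theta_{p(v)}+a_v+m_v$ and $\beta_+=c(1-\theta_{p(v)})+b_v+m_v$.

**Lemma B.1.** *If $\theta_{p(v)}$ lies in a compact subset of $(0,1)$, the conditional variance of $s_v$ is bounded uniformly in $\Sigma$.*

*Proof.* The rates $\beta_\pm$ lie in a compact subset of $(0,\infty)$, so the claim is clear for $|\Sigma|\le1$. By symmetry take $\Sigma<-1$, and let $s_0=-\log|\Sigma|$. The integral of (13) over $[s_0-1,s_0]$ is at least $e^{\beta_-s_0}/C$. The normalized density is therefore at most
$$C\exp\big(\beta_-(s-s_0)-\tfrac c2e^{s-s_0}\big)\ \text{ for }s\le0,\qquad C|\Sigma|^{\beta_-}e^{-c|\Sigma|/2}e^{-\beta_+s}\ \text{ for }s>0.$$
These bounds give $\mathbb E(s_v-s_0)^2\le C$. □

*Proof of Lemma 5.2.* Let $T$ be the first time at which every node has been selected, and condition on the first $T$ selections. Let $D(\vartheta,\xi)$ be the joint density of the $T$ logits $\xi$ drawn by the sampler when it starts from $\vartheta$. The state at time $T$ is a function of $\xi$ alone.

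We claim that the Hessian of $\log D$ in $\vartheta$ is bounded by $CT$ on a fixed neighborhood of $\theta$, uniformly in $\xi$. Consider the logarithm of one of the $T$ conditional densities whose product is $D$. Its Hessian in the natural parameters is minus the covariance matrix of $(cs,c\theta(s))$, and its first derivative in $\Sigma$ is at most $c$ in absolute value. The parameter $\Sigma$ has bounded first and second derivatives in $\vartheta$. The parameter $\theta_{p(v)}$ is either free of $\vartheta$ or is a coordinate of $\vartheta$, and in the second case Lemma B.1 applies. The claim follows from the chain rule.

Let $\vartheta$ be uniform on the cube centered at $\theta$ with half-width $\varepsilon_0/\sqrt T$, for a small fixed $\varepsilon_0$. The linear term in Taylor's formula averages to zero, so $\mathbb E\log D(\vartheta,\xi)\ge\log D(\theta,\xi)-C$. Jensen's inequality gives $D(\theta,\xi)\le C\,\mathbb ED(\vartheta,\xi)$.

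The uniform law on the cube is at most $CT^{|V|/2}\pi$, and every update preserves $\pi$. So, given the selections, the law of the sampler started from $\theta$ is at most $CT^{|V|/2}\pi$ at all times $t\ge T$.

Finally, $\mathbb P[T>t]\le|V|e^{-t/|V|}$, so $T$ has finite moments. The part of $P^t(\theta,\cdot)$ that comes from $\{T\le t\}$ is thus at most $C\pi$. Replacing the remaining part by the same mass of $\pi$ gives $\mu$. □

## C A Speed Limit for the Sampler

*Proof of Lemma 5.3.* Let $Y$ be the larger of $M$ and $\max_{v\text{ leaf}}\log(1+|s_v|)$. We first show that, from any state, one update increases $Y$ by more than $u$ with probability at most $Ce^{-u}$.

If $v$ is inner, then $\beta_\pm\ge1$ and $|\Sigma|\le ne^Y$. The factor $e^{c\theta(s)\Sigma}$ in (13) thus varies by a bounded ratio on each of $(-\infty,-Y]$ and $[Y,\infty)$. Comparing (13) with its translate by $u$ gives $\mathbb P[|s_v|>Y+u]\le Ce^{-u}$. If $v$ is a leaf, then $\Sigma=0$ and $\beta_\pm\ge ce^{-Y}/2$, so
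$$\mathbb P[|s_v|>e^{Y+u}-1]\le Ce^{-c(e^u-1)/2}\le Ce^{-u}.$$

Now let $\Theta$ be the stationary Gibbs chain, and take $u=(\log t)^2$. By reversibility, the same bound applies to decreases of $Y$. Except with negligible probability, the first $t$ increments of $Y$ therefore all lie in $[-u,u]$.

Let $\zeta(x,x')$ be $Y(x')-Y(x)$ clipped to $[-u,u]$, and let $b(x)=\int\zeta(x,x')P(x,dx')$. For $t'\le t$, define
$$Z=\sum_{i<t'}\big[\zeta(\Theta(i),\Theta(i+1))-b(\Theta(i))\big],\qquad Z^*=\sum_{i<t'}\big[\zeta(\Theta(i+1),\Theta(i))-b(\Theta(i+1))\big].$$
These are sums of martingale differences bounded by $2u$, forward and backward in time respectively. Since $\zeta$ is antisymmetric,
$$2\sum_{i<t'}\zeta(\Theta(i),\Theta(i+1))=Z-Z^*+b(\Theta(0))-b(\Theta(t')).$$
Azuma's inequality now shows that $|Y(\Theta(t'))-Y(\Theta(0))|\le2\sqrt t\,(\log t)^3$ except with negligible probability. The same holds from any starting law $\mu\le W\pi$.

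Finally, start the sampler from $\theta$ and put $t_0=\lceil(\log t)^2\rceil$. By the one-step bound, $Y$ at time $t_0$ is at most $Y(\theta)+t_0u$ except with negligible probability. By Lemma 5.2, the law at that time is negligibly far from some $\mu\le W\pi$. Applying the previous paragraph with $t'=t-t_0$ shows that, at time $t$, $M\le Y\le\sqrt t\,(\log t)^4$ except with negligible probability. □
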